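# When Is Linear Convergence Generic? A Sharp Depth Threshold for Local Polyak–Łojasiewicz Regions in Finite-Width Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear convergence of gradient descent (GD) on a finite-width network is usually derived from a positive Neural Tangent Kernel (NTK). That condition requires at least as many parameters as samples and excludes minima with nonzero loss. We ask whether generic data can take its place. We answer this for fully connected ReLU networks under the unregularized squared loss, in regions where no preactivation or output weight vanishes.

With at most two hidden layers, for all widths, all inputs and almost all labels, every critical point in such a region is Morse–Bott, and containment of the iterates implies linear convergence. This follows from a genericity theorem for all least-squares problems with a quadratic model. With three or more hidden layers the statement is false: for every integer $q\ge2$, there is an open set of datasets on which GD, with positive probability, is contained and converges at rate $\Theta(t^{-q/(q-1)})$. The failure can also affect all global minimizers at once. We construct a network and an open set of datasets on which GD converges to a global minimizer with positive probability, but does so linearly with probability zero.

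## 1. Introduction

Aich, Aich and Wade [1] call a parameter region a *Locally Polyak–Łojasiewicz Region* (LPLR) if the squared gradient norm controls the gap to the smallest loss in that region. They show that a positive, stable NTK produces an LPLR, so that GD converges linearly if its iterates stay inside. Their aim is a theory for widths that do not grow with the sample size $n$. However, the NTK is singular whenever $n$ exceeds the number of parameters, and at every critical point with nonzero loss.

**The question.** Is a spectral hypothesis needed at all? The familiar examples of sublinear convergence use special targets, such as a low-rank matrix or a single teacher neuron. This suggests that, after a small random perturbation of the data, containment in a smooth region should give a linear rate by itself.

**The answer and its limits.** For ReLU networks this is true with two hidden layers and false with three. The results concern asymptotic rates. They do not assert that the iterates are always contained, or that slow convergence is common on natural data.

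**Proof strategy.** On a fixed activation pattern, a network with two hidden layers is a quadratic map of suitable coordinates. For a fixed residual, its critical points then form an affine space, and Sard's theorem yields nondegeneracy. With a third hidden layer, the data can be arranged so that one combination of weights, $\zeta$, affects the predictions only through $\zeta^{2q}$. This property survives every small change of the data.

**Contributions.**

1. **Generic linear convergence.** For any quadratic model and almost all labels, every critical point of the squared loss is Morse–Bott (Theorem 5.1). This removes the NTK hypothesis for ReLU networks with at most two hidden layers, at every width and sample size (Theorem 5.2).
2. **Sharpness in depth.** With three or more hidden layers, sublinear rates arbitrarily close to $1/t$ occur on open sets of inputs and labels (Theorem 5.4). For Softplus networks, these rates persist for a time exponential in the sharpness parameter (Corollary 5.5).
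3. **Failure at every global minimizer.** For a suitable network and an open set of datasets, almost no initialization leads to a global minimizer at a linear rate (Theorem 5.6).

**Paper organization.** Sections 2 and 3 cover earlier work and notation. Section 4 relates local normal forms to rates. Section 5 proves the main results, and Section 6 discusses them.

## 2. Related Work

### 2.1 PL inequalities from kernel conditioning

Lower bounds on the tangent kernel give linear convergence for wide networks [2, 3], and [1] localizes this argument. Rebjock and Boumal [4] show that, near a local minimum of a $C^2$ function, the PL inequality is equivalent to the Morse–Bott property. We ask when that property holds without kernel conditioning.

### 2.2 Genericity

The squared distance from a generic point to a smooth submanifold is a Morse function [5, §6]. Cooper [6] uses Sard's theorem to show that the zero-loss set of a network is generically a manifold. Neither argument covers nonzero-loss critical points at singularities of the parametrization. Bottman, Cooper and Lerario [7] study which regularizers make the loss Morse. Closest to our question, Daudin and Delarue [8] prove that the global minimizer of an entropically regularized mean-field neural ODE satisfies a local PL inequality for an open dense set of data. Theorem 5.6 shows that the finite-width, unregularized analogue is false.

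### 2.3 Slow convergence and algebraic complexity

Overparameterization causes sublinear rates when learning one neuron [9] and in low-rank matrix sensing [10]. Łojasiewicz exponents for matrix factorization and linear networks are computed in [11, 12]. Theorem 5.1 shows that, for quadratic models such as two-factor matrix sensing, degeneracy is confined to a null set of labels. Bertschinger et al. [13] encode polynomial systems in the exact-fit problem for fully connected ReLU networks. We also use data to impose algebraic structure, but ours must survive arbitrary small perturbations.

### 2.4 Techniques used here

We use the multilinear structure of ReLU networks on activation patterns [14] and the counting of linear pieces in composed sawtooth functions [15, 16]. The dynamical lemmas adapt the Łojasiewicz length argument [17] and the Lyapunov–Perron method, with null sets pulled back as in [18].

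## 3. Notation

The network $f_\theta:\mathbb R^d\to\mathbb R$ is fully connected, with $D$ affine layers and hence $D-1$ hidden layers. All weights and biases, collected in $\theta\in\mathbb R^p$, are trained. The activation is $\sigma(z)=\max(z,0)$, with $\sigma'(0)=0$. A dataset $(x_i,y_i)_{i\le n}$ is a point of $\mathbb R^{n(d+1)}$. The loss and the iteration are

$$\mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n(f_\theta(x_i)-y_i)^2,\qquad \theta^{(t+1)}=\theta^{(t)}-\eta\nabla\mathcal L(\theta^{(t)}).$$

GD *converges linearly* to $\theta^\infty$ if $\|\theta^{(t)}-\theta^\infty\|\le C\rho^t$ for some $C$ and some $\rho<1$.

The *activation pattern* records which hidden preactivations are positive at which training inputs. Freezing it turns $\mathcal L$ into a polynomial. Each GD step is therefore a gradient step on one of finitely many *pattern polynomials*.

A parameter is *regular* if no hidden preactivation at a training input vanishes and no output weight vanishes. Regular parameters form an open set of full measure. All local coordinates below are real analytic, and $A\asymp B$ means that $A/B$ lies between positive constants.

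## 4. From Local Normal Forms to Convergence Rates

**Definition 4.1 (LPLR [1]).** A compact region $\mathcal R$ is an LPLR with constant $\mu>0$ if $\frac12\|\nabla\mathcal L\|^2\ge\mu(\mathcal L-\min_{\mathcal R}\mathcal L)$ on $\mathcal R$.

**Definition 4.2.** A critical point $\theta^*$ is *Morse–Bott* if it lies on a submanifold $M$ of critical points with $T_{\theta^*}M=\ker\nabla^2\mathcal L(\theta^*)$. It is a *degenerate minimum of order $2q$*, where $q\ge2$, if in some coordinates $(\zeta,u,\omega)$ centered at $\theta^*$, with $\zeta$ scalar,

$$\mathcal L=\mathcal L(\theta^*)+\zeta^{2q}+\|u\|^2.\tag{1}$$

Near a Morse–Bott point, Taylor expansion from the nearest point of $M$ gives $\|\nabla\mathcal L\|\ge c\operatorname{dist}(\cdot,M)$ and $|\mathcal L-\mathcal L(\theta^*)|\le C\operatorname{dist}(\cdot,M)^2$. Hence, for some $\mu>0$,

$$\tfrac12\|\nabla\mathcal L\|^2\ge\mu\,|\mathcal L-\mathcal L(\theta^*)|\quad\text{near }\theta^*.\tag{2}$$

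In contrast, no neighborhood of a degenerate minimum is an LPLR, as one sees by taking $u=0$ and $\zeta\to0$.

**Lemma 4.3 (Linear convergence to degenerate minima is exceptional).** Let $\mathcal L$ be a polynomial, let $\Psi=\mathrm{id}-\eta\nabla\mathcal L$, and suppose $\det D\Psi\not\equiv0$. The initial points from which GD converges linearly to a degenerate minimum form a null set.

*Proof.* Fix a degenerate minimum $\theta^*$, and put $M=\{\zeta=0,u=0\}$ and $A=D\Psi(\theta^*)$. Fix a rational $\rho\in(0,1)$ that is not the modulus of an eigenvalue of the symmetric matrix $A$. Let $\Pi$ be the spectral projector for the eigenvalues of modulus below $\rho$. Then $\operatorname{rank}\Pi\le\operatorname{rank}\nabla^2\mathcal L(\theta^*)=\dim u$.

Consider orbits $\theta^{(t)}=\pi+e_t$ with $\pi\in M$, $\|\pi-\theta^*\|<\epsilon$ and $\|e\|_\rho:=\sup_t\rho^{-t}\|e_t\|\le\epsilon$. Let $Z$ be their set of initial points. They satisfy $e_{t+1}=Ae_t+N(\pi,e_t)$, where $N(\pi,e)=\Psi(\pi+e)-\Psi(\pi)-Ae$. For two such orbits,

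$$\|N(\pi,e_t)-N(\pi',e_t')\|\le C\epsilon\|e_t-e_t'\|+C\|e_t'\|\,\|\pi-\pi'\|.$$

Solve for the $\Pi$-component of $e-e'$ forward from time zero, and for the other component backward from infinity. Summing the two geometric series gives

$$\|e-e'\|_\rho\le\|\Pi(e_0-e_0')\|+C'\epsilon\big(\|e-e'\|_\rho+\|\pi-\pi'\|\big).$$

For small $\epsilon$, the initial point is thus a Lipschitz function of $(\pi,\Pi e_0)$. This pair lies in a manifold of dimension at most $\dim\omega+\dim u=p-1$, so $Z$ is null.

For each $\rho$, countably many of these neighborhoods cover the degenerate minima at which $\rho$ is admissible. Every orbit in the statement eventually enters one of the resulting sets $Z$. Finally, $\Psi$ is a local diffeomorphism off a null set, so it pulls null sets back to null sets. ∎

**Lemma 4.4 (Exact sublinear rate).** Let $\theta^*$ be a regular degenerate minimum of order $2q$, and let $0<\eta<1/\|\nabla^2\mathcal L(\theta^*)\|$. For any ball $\mathcal R$ around $\theta^*$, all runs starting close enough to $\theta^*$ stay in $\mathcal R$, have finite length, and converge. Almost all of them satisfy

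$$\Delta_t:=\mathcal L(\theta^{(t)})-\mathcal L(\theta^*)\asymp t^{-q/(q-1)},\qquad \|\nabla\mathcal L(\theta^{(t)})\|^2\asymp\Delta_t/t.\tag{3}$$

*Proof.* Shrink $\mathcal R$ as needed and write $g_t=\|\nabla\mathcal L(\theta^{(t)})\|$. By (1) and the step-size bound, while the run is in $\mathcal R$,

$$g_t\asymp\|u_t\|+|\zeta_t|^{2q-1}\ge c\Delta_t^{1-1/(2q)},\qquad \Delta_t-\Delta_{t+1}\asymp g_t^2.$$

Concavity gives $g_t\le C(\Delta_t^{1/(2q)}-\Delta_{t+1}^{1/(2q)})$. The path therefore has length $O(\Delta_0^{1/(2q)})$, and each step is $O(\Delta_0^{1/2})$. Containment and convergence follow by induction.

We have $\nabla\mathcal L=2Du^\top u+2q\zeta^{2q-1}\nabla\zeta$. At $\theta^*$ the matrix $2Du\,Du^\top$ is positive definite and has the same norm as the Hessian. So for some $\rho<1$,

$$\|u_{t+1}\|\le\rho\|u_t\|+C|\zeta_t|^{2q-1},\qquad |\zeta_{t+1}-\zeta_t|\le C(\|u_t\|+|\zeta_t|^{2q-1}).$$

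Choose $C_0$ with $\rho+C/C_0<1$. On a small ball, these bounds make $\{\|u\|\le C_0|\zeta|^{2q-1}\}$ forward invariant.

If a run never enters this set, then $\|u_t\|$ and $g_t$ decay geometrically. If it enters with $\zeta=0$, it stops. Both cases are null by Lemma 4.3, applied to the pattern polynomial at $\theta^*$. In the remaining case, $\Delta_t\asymp\zeta_t^{2q}$ and $\Delta_t-\Delta_{t+1}\asymp g_t^2\asymp\Delta_t^{2-1/q}$. The increments of $\Delta_t^{-(q-1)/q}$ then lie between positive constants, which gives (3). ∎

We next describe how to produce degenerate minima that survive perturbation of the data. Let $E$ be the space of affine functions on $\mathbb R^d$, and fix a regular parameter $\theta^\circ$. A *cluster* is a set of training inputs that affinely spans $\mathbb R^d$ and on which the same neurons are active at $\theta^\circ$.

Near $\theta^\circ$, the network agrees on cluster $i$ with an affine function $F_i(\theta)\in E$. The polynomial map $F=(F_i)$ does not change when the data move slightly. The clusters contribute $\ell(F(\theta))$ to the loss, where $\ell$ is a strictly convex quadratic depending continuously on the data. If each cluster $i$ is labelled by some $Y_i\in E$, then $\ell$ is minimized at $Y=(Y_i)$.

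**Lemma 4.5 (Persistence).** Suppose that, in coordinates $(\zeta,u,\omega)$ centered at $\theta^\circ$ and $(\phi,u,u')$ centered at $F(\theta^\circ)$,

$$F(\zeta,u,\omega)=(\zeta^{2q},u,0).\tag{4}$$

The block $u'$ may be absent. There are a neighborhood $\mathcal O$ of $F(\theta^\circ)$ and nonempty open sets of cluster data, arbitrarily close to the data labelled by $f_{\theta^\circ}$, with the following properties.

(a) On $\mathcal O\cap\{\phi\ge0,\ u'=0\}$, the function $\ell$ has a unique minimizer $F^*$. It has $\phi=0$, and it tends to $F(\theta^\circ)$ as the data approach those labelled by $f_{\theta^\circ}$.

(b) Every point of $F^{-1}(F^*)$ around which $F$ has the form (4) is a degenerate minimum of $\ell\circ F$ of order $2q$.

*Proof.* Put $h(\phi,u)=\ell(\phi,u,0)$. For the data labelled by $f_{\theta^\circ}$, this function has a nondegenerate minimum at the origin. Choose a box $\mathcal O$ on which, for all nearby data, $h$ is strongly convex and $h(\phi,\cdot)$ has an interior minimizer $\bar u(\phi)$. The implicit function theorem and Taylor's formula give

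$$h(\phi,u)=g(\phi)+(u-\bar u(\phi))^\top S(\phi,u)\,(u-\bar u(\phi)),$$

where all functions are analytic, $g$ is strongly convex, and $S$ is positive definite.

Label the clusters by the point $Y$ with coordinates $(-\delta,0,0)$, for small $\delta>0$. Then $g$ is minimized at $-\delta$, so $g'(0)>0$. This is an open condition on the data, and it gives (a). For (b), set $\phi=\zeta^{2q}$ and use the coordinates

$$\tilde\zeta=\zeta\Big(\frac{g(\phi)-g(0)}{\phi}\Big)^{1/(2q)},\qquad \tilde u=S^{1/2}(u-\bar u(\phi)).\qquad∎$$

We say that $F$ *reduces to* $G$ if $F(z,u,\omega)=(G(z),u)$ in suitable source and target coordinates. This relation is transitive. By the inverse function theorem, it holds whenever the target has coordinates $(G,u)$ such that $G$ depends only on the source variables $z$ and the derivative of $u$ in the other source variables is onto.

## 5. Main Theoretical Results

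### 5.1 At most two hidden layers

**Theorem 5.1 (Quadratic models are generically Morse–Bott).** Let $F:\mathbb R^p\to\mathbb R^n$ be any polynomial map of degree at most two. For almost every $y\in\mathbb R^n$, every critical point of $\frac12\|F(\theta)-y\|^2$ is Morse–Bott.

*Proof.* Let $J=DF$, and for $r\in\mathbb R^n$ put $B(r)=\sum_ir_i\nabla^2F_i$. Since $F$ is quadratic, $B(r)$ does not depend on $\theta$, and

$$J(\theta)^\top r=B(r)\theta+J(0)^\top r.$$

The set of $r$ for which this expression vanishes at some $\theta$ is semialgebraic. Every semialgebraic set is a finite disjoint union of smooth semialgebraic manifolds [19, §2.9]. We can therefore partition this set into finitely many manifolds $S$ on which $B(r)$ has constant rank. Define

$$C_S=\{(\theta,r):r\in S,\ J(\theta)^\top r=0\},\qquad \pi_S(\theta,r)=F(\theta)-r.$$

The fiber of $C_S$ over $r$ is $-B(r)^+J(0)^\top r+\ker B(r)$, where $B^+$ is the pseudoinverse. By constant rank, $C_S$ is a smooth affine bundle over $S$. By Sard's theorem, almost every $y$ is a regular value of all the maps $\pi_S:C_S\to\mathbb R^n$.

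Fix such a $y$ and a critical point $\theta$, and put $r=F(\theta)-y$. Then $(\theta,r)\in\pi_S^{-1}(y)$ for some $S$. This fiber is a manifold contained in the graph of $F-y$. It therefore projects diffeomorphically onto a manifold $M$ of critical points through $\theta$. The Hessian is $H=J^\top J+B(r)$, and $T_\theta M\subseteq\ker H$ holds automatically.

For the reverse inclusion, every tangent vector $(\dot\theta,\dot r)$ to $C_S$ satisfies $B(r)\dot\theta+J^\top\dot r=0$. Hence

$$H\dot\theta=J^\top(J\dot\theta-\dot r)=J^\top D\pi_S(\dot\theta,\dot r).$$

As $D\pi_S$ is onto, $\operatorname{im}J^\top\subseteq\operatorname{im}H$, and so $\ker H\subseteq\ker J$. Thus any $v\in\ker H$ satisfies both $Jv=0$ and $B(r)v=0$. The second identity says that the line $s\mapsto(\theta+sv,r)$ lies in $C_S$. The first says that its tangent $(v,0)$ lies in $\ker D\pi_S$, the tangent space of the fiber. Therefore $v\in T_\theta M$. ∎

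**Remark (Other models).** The theorem places no condition on $F$ beyond its degree. It covers phase retrieval, and two-factor matrix sensing and completion at any factorization rank with any linear measurements.

**Theorem 5.2 (Containment implies linear convergence).** Let $D\le3$, and fix any widths and any inputs $x_1,\dots,x_n$. For almost every label vector:

(a) Every regular critical point is Morse–Bott. In particular, every regular local minimum is the center of a ball that is an LPLR.

(b) Let $\mathcal R$ be a compact convex set of regular parameters on which $\mathcal L$ is $L$-smooth. There is $\mu>0$ such that every run with $0<\eta\le1/L$ that stays in $\mathcal R$ converges linearly to a critical point $\theta^\infty$. For all large $t$,

$$\mathcal L(\theta^{(t+1)})-\mathcal L(\theta^\infty)\le(1-\eta\mu)\big(\mathcal L(\theta^{(t)})-\mathcal L(\theta^\infty)\big).$$

*Proof.* Fix an activation pattern. For $D\le2$ the predictions have degree at most two in $\theta$. For $D=3$ they are

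$$f_\theta(x_i)=\sum_{k\in T_i}\Big(\sum_{j\in S_i}a_kU_{kj}\,w_j(x_i)+a_kc_k\Big)+b.$$

Here $S_i,T_i$ are the active sets of the two hidden layers, $w_j\in E$ are the first-layer preactivations, and $a_k$ are the output weights. Where all $a_k\ne0$, replacing $(U_{kj},c_k)$ by $(a_kU_{kj},a_kc_k)$ is a change of coordinates that makes the predictions quadratic. The Morse–Bott property is independent of coordinates, and there are finitely many patterns. So Theorem 5.1 and (2) give (a).

For (b), each step decreases the loss by at least $\frac\eta2\|\nabla\mathcal L\|^2$. All limit points of the run are therefore critical, with a common value $\mathcal L_\infty$. Cover the critical points in $\mathcal R$ by finitely many open sets on which (2) holds, and take the smallest $\mu$. By (2), the critical points in any one of these sets have the same value.

Eventually the run lies in those sets that contain one of its limit points, and there $\frac12\|\nabla\mathcal L\|^2\ge\mu(\mathcal L-\mathcal L_\infty)$. This gives the contraction. Since $\|\theta^{(t+1)}-\theta^{(t)}\|^2\le2\eta(\mathcal L(\theta^{(t)})-\mathcal L_\infty)$, the iterates converge linearly. ∎

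### 5.2 Three hidden layers

Take three hidden layers, with first-layer preactivations $w_j\in E$, second-layer weights $U_{kj}$ and third-layer weights $V_{lk}$. The output weights will equal $1$ at $\theta^\circ$, and we absorb them into the third layer as in the preceding proof. On a cluster whose active sets in layers one, two and three are $S$, $T$ and $R$,

$$F_i=\sum_{l\in R,\,k\in T,\,j\in S}V_{lk}U_{kj}w_j+\sum_{l\in R,\,k\in T}V_{lk}c_k+\sum_{l\in R}b_l+b.\tag{5}$$

The next lemma arranges for the data to detect a set of *core* weights only through prescribed polynomials, although every edge is present and trainable.

**Lemma 5.3 (Prescribing what the data detect).** Let $d\ge6$. Let $G=(G_a)$ be finitely many $E$-valued polynomials in the core weights, each of the form

$$G_a=\sum_\nu\varepsilon_\nu V_{l_\nu k_\nu}U_{k_\nu j_\nu}w_{j_\nu},\qquad\varepsilon_\nu=\pm1,\quad\sum_\nu\varepsilon_\nu=0.$$

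Prescribe values for the $U_{kj}$, nonzero values for the $V_{lk}$, and an open dense set of allowed tuples $(w_j)$. Then there are a larger fully connected network with three hidden layers, a regular $\theta^\circ$ meeting these prescriptions, and clusters for which $F$ reduces to $G$ at $\theta^\circ$.

*Proof.* **Clusters.** Add one third-layer neuron $*$. Add two groups $K,K'$ of second-layer neurons, each indexed by the third-layer neurons. In the first layer, add a group $\mathcal J_\nu$ of five auxiliary neurons for every term of every $G_a$, and a group $\mathcal J_a$ of two auxiliary neurons for every $a$.

Each term $\nu$, with data $(\varepsilon,l,k,j)$, gets four clusters. Each $a$ gets one further cluster for each sign $\varepsilon$. The table gives their active sets and a coefficient $r_i$.

| cluster $i$ | $R$ | $T$ | $S$ | $r_i$ |
|---|---|---|---|---|
| $(\nu,1)$ | $\{l\}$ | $K\cup\{k\}$ | $\mathcal J_\nu\cup\{j\}$ | $\varepsilon$ |
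| $(\nu,2)$ | $\{l\}$ | $K$ | $\mathcal J_\nu\cup\{j\}$ | $-\varepsilon$ |
| $(\nu,3)$ | $\{l\}$ | $K'\cup\{k\}$ | $\mathcal J_\nu$ | $-\varepsilon$ |
| $(\nu,4)$ | $\{l,*\}$ | $K'$ | $\mathcal J_\nu$ | $\varepsilon$ |
| $(a,\varepsilon)$ | $\{*\}$ | $K'$ | $\mathcal J_a$ and all $\mathcal J_\nu$ for terms of $G_a$ with sign $\varepsilon$ | $-\varepsilon$ |

Let $I_a$ be the set of clusters belonging to $G_a$. Let $C_\nu$ be the five clusters where $\mathcal J_\nu$ is active, and $C_a$ the two where $\mathcal J_a$ is active.

**An exact identity.** Let $A_i$ be the vector with entries $\mathbf 1[k\in T]\sum_{l\in R}V_{lk}$ for cluster $i$. The table gives $\sum_{i\in C_\nu}r_iA_i=0$ and $\sum_{i\in C_a}r_iA_i=0$ for every $V$. By (5), the auxiliary first-layer neurons cancel from $\sum_{i\in I_a}r_iF_i$.

The core neuron of term $\nu$ contributes $\varepsilon V_{lk}U_{kj}w_j$. The bias terms of its four clusters contribute $\varepsilon(\sum_{k'\in K'}V_{*k'}c_{k'}+b_*)$, and these cancel because $\sum_\nu\varepsilon_\nu=0$. The bias terms of $(a,+)$ and $(a,-)$ cancel each other. Hence, for all parameter values,

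$$\sum_{i\in I_a}r_iF_i=G_a.\tag{6}$$

**Realizing the patterns.** Number the clusters so that $(\nu,1),(\nu,2)$ are adjacent, $(\nu,3),(\nu,4)$ are adjacent, and the clusters using any given core neuron $j$ are consecutive. Center cluster $i$ at $z_i=(i,i^2,\dots,i^d)$. Each first-layer neuron must be active on at most three runs of consecutive integers. A polynomial of degree at most six has these strict signs, and it defines the required $w_j\in E$.

Any five of the $z_i$ are affinely independent. After a small perturbation of the $w_j$, the core tuple is allowed, and the matrices $(w_j(z_i))$ indexed by $C_\nu\times\mathcal J_\nu$ and by $C_a\times\mathcal J_a$ are invertible. The auxiliary activations then span all functions on the set of centers. So the weights leaving the auxiliary neurons can give each second-layer neuron any desired preactivations at the centers.

Set the blocks of $V$ on $K$ and on $K'$ equal to the identity, and put $V_{*k}=0$ for core $k$. Let $B$ bound the core $|V_{lk}|$, and put $b_l=-B-2$. At each center, prescribe these second-layer preactivations:

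- $-1$ for neurons outside $T$;
- $2B+3$ for neurons of $T\cap(K\cup K')$ indexed by an element of $R$;
- $1$ for the other neurons of $T$.

The third-layer preactivations are then at least $1$ on $R$ and at most $-1$ elsewhere. All signs persist on small balls around the centers, where we place the inputs.

**The remaining directions.** At these weights, the five vectors $A_i$, $i\in C_\nu$, span a space of dimension four, since $V_{lk}\ne0$. Their only linear relation is therefore the one with coefficients $r_i$. Changing $w_j$ by $\dot w\in E$, for $j\in\mathcal J_\nu$, changes $F_i$ by $\langle A_i,U_{\cdot j}\rangle\dot w$ on $C_\nu$ and by zero elsewhere.

After a small generic perturbation of the auxiliary columns $U_{\cdot j}$, these changes span all variations supported on $C_\nu$ with $\sum r_i\dot F_i=0$. The same holds for $C_a$. Every $C_\nu\subset I_a$ meets $C_a$, so together they span all variations on $I_a$ with $\sum r_i\dot F_i=0$. The auxiliary $w_j$ do not occur in $G$. With (6), this proves the reduction. ∎

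**Theorem 5.4 (Sublinear convergence on open sets of data).** Let $q\ge2$ and $d\ge6$. There are $m_0,n_0$ such that the following holds whenever $D\ge4$, all hidden widths are at least $m_0$, and $n\ge n_0$. For a nonempty open set of datasets, the loss has a regular degenerate minimum of order $2q$.

Consequently, for every sufficiently small fixed step size, almost every run starting near that minimum stays in a ball of regular parameters and converges at the rate (3).

*Proof.* Use three core neurons $0,1,2$ in the third layer, and put $v_k=V_{1k}-V_{0k}$ and $v_k'=V_{2k}-V_{0k}$. Every integer combination of the products $v_kU_{kj}w_j$ and $v'_kU_{kj}w_j$ has the form required by Lemma 5.3. At the base point, all $V_{0k}$, $v_k$, $v_k'$ and core $U_{kj}$ equal $1$, except that $v_h'=0$ for one distinguished second-layer neuron $h$.

**A degenerate product.** Let $N=2^{2q-1}$. Let $(i_s)_{s\in\mathbb Z/N}$ list each even $i\in[0,2q]$ exactly $\binom{2q}{i}$ times, and let $(i_s')$ do the same for odd $i$. Put

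$$\alpha_s=v_h+i_sv_h',\qquad\alpha_s'=v_h+i_s'v_h',\qquad z=v_h'/v_h.$$

The sum $\sum_i(-1)^i\binom{2q}{i}i^r$ vanishes for $r<2q$ and equals $(2q)!$ for $r=2q$. Therefore

$$-\log\prod_s\frac{\alpha_s}{\alpha_s'}=(2q-1)!\,z^{2q}+O(z^{2q+1})=\zeta^{2q}\tag{7}$$

for an analytic coordinate $\zeta=\zeta(z)$.

**Hiding the factors.** For each $s\in\mathbb Z/N$, take one first-layer and one second-layer core neuron, both indexed by $s$. Let $\xi_{s0},\dots,\xi_{sd}$ be the coordinates of $w_s$ in a basis of $E$ specified below. Consider the $6N$ scalars

$$\begin{array}{lll}
\alpha_sU_{hs}\xi_{s1},&\quad v_sU_{ss}\xi_{s2},&\quad v'_{s+1}U_{s+1,s}\xi_{s3},\\[3pt]
\alpha'_sU_{hs}\xi_{s2},&\quad v'_sU_{ss}\xi_{s3},&\quad v_{s+1}U_{s+1,s}\xi_{s1}.
\end{array}\tag{8}$$

The product of all upper entries, divided by the product of all lower entries, is $\prod_s\alpha_s/\alpha_s'$.

Each variable in (8) other than $v_h,v_h'$ occurs in exactly one upper entry and one lower entry. Regard it as an edge joining them. The resulting graph is connected: each $s$ gives a six-cycle, and $v_s$ joins consecutive cycles. After taking logarithms of absolute values, these variables therefore move the entries in every direction that preserves the quotient. Provided all $\xi_{sb}\neq0$, the map (8) reduces to $\zeta\mapsto\zeta^{2q}$ by (7).

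**Realizing the scalars.** Take further first-layer core neurons with preactivations $e_0,\dots,e_d$, and a further second-layer core neuron $k_0$. Include in $G$ the outputs $\tilde e_b=v_{k_0}U_{k_0e_b}e_b$, and use $(\tilde e_b)$ as the basis above. That they form a basis, with all $\xi_{sb}\ne0$, is an open dense condition on the first layer.

Write each entry $a$ of (8) as $P_a\xi_{sb}$. Give it its own second-layer core neuron $k_a$, and include the output

$$G_a=P_aw_s+\sum_{b'\ne b}v_{k_a}U_{k_ae_{b'}}e_{b'}.$$

On the source, use the $\xi_{sb}$ as coordinates in place of the $w_s$. On the target, use the $\tilde e_b$ together with the coordinates of each $G_a$ in that basis. Coordinate $b$ of $G_a$ is $P_a\xi_{sb}$. Its other coordinates are moved freely by the weights $U_{k_ae_{b'}}$, and the $\tilde e_b$ are moved freely by the $e_b$. So $G$ reduces to (8).

**Conclusion.** Lemma 5.3 now gives a network satisfying (4). To enlarge the widths, add inactive neurons, with nonzero output weights where relevant. To increase the depth, append layers in which one neuron is active on all the data. Their effect is an invertible affine map of the output, which is absorbed into $V$, $b_l$ and $b$. To increase $n$, add inputs to the clusters. None of these changes affects (4), so Lemmas 4.5 and 4.4 finish the proof. ∎

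**Remark (Noisy samples).** The proof of Lemma 4.5 uses the data only through $\ell$. Draw inputs independently and uniformly from the cluster balls, and label them by $Y_i(x)$ plus i.i.d. centered noise of finite variance. By the law of large numbers, the degenerate minimum exists with probability tending to one as $n\to\infty$ at fixed width.

The experiments in [1] use the Softplus activation $\sigma_\beta(z)=\beta^{-1}\log(1+e^{\beta z})$, with $\beta=1$. For large $\beta$, the slow rate persists for an exponentially long time.

**Corollary 5.5 (Softplus).** Fix a dataset from Theorem 5.4, a sufficiently small closed ball $\mathcal R$ around the degenerate minimum, and a run from Lemma 4.4 that satisfies (3) and stays in the ball of half the radius. Let $\mathcal L_\beta$ be the Softplus loss, and let $\theta_\beta^{(t)}$ be its GD run with the same start and step size. There is $c>0$ such that, for all large $\beta$,

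$$\mathcal L_\beta(\theta_\beta^{(t)})-\min_{\mathcal R}\mathcal L_\beta\asymp t^{-q/(q-1)}\qquad(1\le t\le e^{c\beta}),$$

with constants independent of $\beta$. Any PL constant of $\mathcal L_\beta$ on $\mathcal R$ is $O(e^{-c\beta})$.

*Proof.* The preactivations are bounded away from zero on $\mathcal R$, so $\|\mathcal L_\beta-\mathcal L\|_{C^1(\mathcal R)}\le\epsilon:=e^{-4c\beta}$ for some $c>0$ and all large $\beta$. Since (1) is convex in its coordinates, the chain rule gives $\nabla^2\mathcal L\succeq-C\|\nabla\mathcal L\|I$. The distance $e_t$ between the two runs therefore obeys

$$e_{t+1}\le\big(1+C\|\nabla\mathcal L(\theta^{(t)})\|+Ce_t\big)e_t+\eta\epsilon.$$

The gradient norms are summable, so induction gives $e_t\le C't\epsilon$ for $t\le\epsilon^{-1/4}$. In this range, the losses and gradients of the two runs differ by $O(\epsilon^{3/4})$. By (3), the loss gap and the gradient norm of the ReLU run are at least a constant times $\epsilon^{1/2}$. Both estimates in (3) thus transfer. Taking $t=\lfloor\epsilon^{-1/4}\rfloor$ bounds the PL constant. ∎

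### 5.3 Global minimizers

The minima in Theorem 5.4 are local. A different construction rules out linear convergence to every global minimizer.

**Theorem 5.6 (No linear convergence to the optimum).** For every $q\ge2$ there are $m$ and $n$ such that the network with $d=1$ and hidden widths $(m,1,m,1,m,1,1)$ has a nonempty open set of datasets with the following properties.

(a) The loss attains its infimum at a regular degenerate minimum of order $2q$. In particular, for small $\eta$, a set of initializations of positive measure converges to global minimizers at the rate (3).

(b) For all but finitely many $\eta>0$, the initializations from which GD converges linearly to a global minimizer form a null set.

*Proof.* **Step 1: the building blocks.** The network computes

$$f_\theta=\chi\circ\psi_3\circ\sigma\circ\psi_2\circ\sigma\circ\psi_1,$$

where, with separate parameters for each map,

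$$\psi_r(z)=c+\sum_{j=1}^ma_j\sigma(w_jz+b_j),\qquad\chi(z)=a\,\sigma(w\sigma(z)+b)+c.$$

The map $\chi$ is monotone and has at most one nonconstant affine piece, which we extend to an affine map $\bar\chi$. If there are flat pieces on both sides of it, their values are $c$ and $c+ab$, and $\bar\chi(z)=c+ab+awz$. Call the lower value the *floor* and the higher the *ceiling*. Either can be varied while the other and $\bar\chi\circ\psi_3$ stay fixed, by adjusting $\chi$ and the constant term of $\psi_3$.

Each $\psi_r$ has at most $m+1$ affine pieces. Suppose it has exactly $m+1$, with slopes $s_0,\dots,s_m$ from left to right, and number its neurons by their knots. The tuple of pieces is an injective linear function of $c$ and the affine functions $a_j(w_jz+b_j)$. So the parameters map submersively into the hyperplane

$$s_0+\sum_{j\in\Lambda}(s_j-s_{j-1})=0,\tag{9}$$

where $\Lambda$ is the set of neurons active to the left of their knots. This is a nontrivial relation with coefficients in $\{0,\pm1\}$.

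**Step 2: a reference network.** Let $\psi:[1,2]\to[1,2]$ be the sawtooth whose $m+1$ pieces each map onto $[1,2]$, with slopes a positive multiple of

$$2,\ -1,\ 1,\ -1,\ (-2)^4,\ (-2)^5,\ \dots,\ (-2)^m.$$

It satisfies (9) with $\Lambda=\{3\}$, so $m$ neurons realize it. Define $\theta^\circ$ by $\psi_1=\psi_2=\psi$, $\psi_3=\psi-\frac43$ and $\chi(z)=1-\sigma(1-3\sigma(z))$.

For any $\theta$, an *itinerary* is a choice of one piece of each $\psi_r$. Consider the inputs that pass through the interior of a nonconstant piece of each of the six composed maps, following a given itinerary. They form an open interval, which we call a *ramp* if it is nonempty. There are at most $M=(m+1)^3$ ramps, and $f_\theta$ is constant on every interval that meets none of them. At $\theta^\circ$ all $M$ ramps occur, and they separate $M+1$ plateaus of alternating heights $0$ and $1$.

We will designate some pieces of index at least four as *used*. Write $\delta$ for used pieces of $\psi_1$ and $\gamma$ for used pieces of $\bar\chi\circ\psi_3$. The used pieces of $\psi_2$ are pieces $4,5,6$, denoted $\alpha_0,\alpha_1,\alpha_2$. Step 1 gives the following criterion.

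> **(S)** Suppose that each $\psi_r$ has $m+1$ pieces, that $\chi$ has a floor and a ceiling, and that the used slopes within each $\psi_r$ satisfy no nontrivial relation with coefficients in $\{0,\pm1\}$. Then $\theta\mapsto(\text{used pieces},\text{floor},\text{ceiling})$ is a submersion.

Indeed, (9) must then involve an unused piece. The criterion holds at $\theta^\circ$, because the used slopes are proportional to distinct powers of $-2$.

**Step 3: clusters.** Regard the used pieces as elements of the group of invertible affine maps of $\mathbb R$. Put $g=\alpha_0^{-1}\alpha_1$ and $h=\alpha_0^{-1}\alpha_2$, and expand $(\lambda+2)^{2q}=\sum_jp_j\lambda^j$. Consider the words

$$W_1=h,\qquad W_2=ghg^{-1}h^{-1},\qquad W_3=\prod_jg^jW_2^{p_j}g^{-j}.$$

Each has the form $W=\prod_{s=1}^N\alpha_{b_s'}^{-1}\alpha_{b_s}$ with $b_s\ne b_s'$. Fix one piece $\delta_0$ for all three words. For each word take new pieces $\gamma_1,\dots,\gamma_N$ and $\delta_1,\dots,\delta_{N-1}$, and set $\delta_N=\delta_0$. This is possible for large $m$. Place clusters on the ramps with affine maps

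$$F_s=\gamma_s\alpha_{b_s}\delta_s,\qquad F_s'=\gamma_s\alpha_{b_s'}\delta_{s-1}.$$

Each cluster consists of the two points of its ramp where $f_{\theta^\circ}$ equals $\frac13$ and $\frac23$.

Put $Q_s=(F_s')^{-1}F_s$, and let a hat denote conjugation, $\widehat W=\delta_0^{-1}W\delta_0$. Then $Q_1\cdots Q_N=\widehat W$. The elements

$$F_1',\dots,F_N',\ Q_1,\dots,Q_{N-1},\ \widehat W$$

are coordinates on the outputs of these clusters. Given $\delta_0$ and the $\alpha$'s, the first $2N-1$ of them are also coordinates for the new pieces. Hence, as a function of the used pieces, $F$ reduces to $(\hat g,\hat h)\mapsto(\widehat W_1,\widehat W_2,\widehat W_3)$.

Write $\hat g(z)=\lambda z+\kappa$ and $\hat h(z)=\lambda'z+\kappa'$. Then $\widehat W_2$ and $\widehat W_3$ are the translations by

$$\tau=(\lambda-1)\kappa'-(\lambda'-1)\kappa\qquad\text{and}\qquad\tau\,(\lambda+2)^{2q}.$$

At $\theta^\circ$ we have $\lambda=-2$ and $\lambda'=4$, so $(\lambda,\lambda',\kappa',\tau)$ are coordinates for $(\hat g,\hat h)$. Also $\tau\ne0$. Otherwise $g$ and $h$ would share a fixed point, and the graphs of $\alpha_0,\alpha_1,\alpha_2$ would be concurrent, whereas $\alpha_1$ meets the other two at different knots.

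Let $\phi$ be the intercept of $\widehat W_3$ divided by that of $\widehat W_2$. Let $u'$ consist of their two slopes minus one. In these target coordinates,

$$\phi=\zeta^{2q},\qquad u'=0,\qquad\text{where }\zeta=\lambda+2.\tag{10}$$

With (S), this gives (4) at $\theta^\circ$. Note that (10) holds for *every* tuple of invertible pieces whose image under $F$ is near $F(\theta^\circ)$.

**Step 4: forcing the itineraries.** Add one training input in $(1,2)$, called a *marker*, on each plateau. On the second and third plateaus use three markers instead, and call the middle one an *anchor*. Choose the markers so that $\theta^\circ$ is regular.

Suppose that all inputs move by less than $\epsilon$, and that some parameter $\theta$, anywhere in $\mathbb R^p$, has predictions within $\epsilon$ of the reference predictions. We claim that, for small $\epsilon$:

1. Each $\psi_r$ has $m+1$ pieces. After possibly reversing their numbering, every cluster lies in the ramp with its original itinerary.
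2. The map $\chi$ has a floor and a ceiling. The anchors attain them, strictly inside the flat pieces of $\chi$.

Across each of the $M$ gaps between consecutive markers of different heights, $f_\theta$ alternately rises and falls. Each gap thus meets a ramp of the corresponding direction, and these ramps are distinct. So all $M$ itineraries occur, and the $i$th ramp meets the $i$th gap.

Suppose gap $i$ is rising. Within it, to either side of ramp $i$, only a neighboring falling ramp can occur. Hence $f_\theta<\epsilon$ on the part to the left of ramp $i$, and $f_\theta>1-\epsilon$ on the part to its right. Any cluster in the gap therefore lies in ramp $i$, whose slope has modulus at least $\frac12$. Falling gaps are symmetric.

Since all itineraries occur, every piece of $\psi_1$ or $\psi_2$ takes values on both sides of each knot of the next $\psi_r$. Adjacent pieces of $\psi_1$ or $\psi_2$ must then have slopes of opposite signs. As the input increases, the pieces of $\psi_2$, and likewise those of $\psi_3$, are therefore swept alternately forward and backward. Numbering pieces in order of first visit gives the same sequence of itineraries as at $\theta^\circ$. This proves claim 1.

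If an anchor lay in the closure of an adjacent ramp, so would its neighboring marker on that side. The slope bound would make their predictions differ by more than $2\epsilon$, which is impossible. The two adjacent ramps share their pieces of $\psi_1$ and $\psi_2$ and use consecutive pieces of $\psi_3$. On their convex hull, the input of $\chi$ thus consists of two nonconstant affine pieces. Since the anchor is in the closure of neither ramp, its input to $\chi$ lies strictly inside a flat piece. The two anchors have different heights, which proves claim 2.

**Step 5: the global minimizers.** Choose the cluster data by Lemma 4.5. Give the low anchor a small positive label and the other low markers small negative labels, with mean zero. Treat the high markers symmetrically about $1$. On an open set of nearby data, let $\bar y_0$ and $\bar y_1$ be the two mean labels. Then $r_i:=\bar y_0-y_i>0$ for every low marker except the anchor, and the $r_i$ sum to zero.

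Take all data so close to the reference data that $\mathcal L(\theta)\le\mathcal L(\theta^\circ)$ implies both the hypothesis of Step 4 and $F(\theta)\in\mathcal O$. For such $\theta$, write $f_i=f_\theta(x_i)$. Summing over the low markers,

$$\sum(f_i-y_i)^2=\sum r_i^2+\sum(f_i-\bar y_0)^2+2\sum r_i(f_i-f_{\rm anchor}).$$

The last sum is nonnegative, because the anchor attains the floor. So this part of the loss is smallest exactly when all $f_i=\bar y_0$. The high markers behave in the same way. By (10) and Lemma 4.5(a), the cluster loss is at least $\ell(F^*)$, with equality only if $F(\theta)=F^*$.

By (S), a regular parameter near $\theta^\circ$ attains all three bounds. It is a global minimizer. Consequently every global minimizer $\theta^*$ has $F(\theta^*)=F^*$ and $\lambda=-2$, with all markers at the floor $\bar y_0$ or the ceiling $\bar y_1$.

By Step 3, the ratios of used slopes within each $\psi_r$ are continuous functions of $F$ and $\lambda$. At $\theta^*$ they are therefore close to their reference values, so (S) holds at every global minimizer.

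Let $\widetilde{\mathcal L}$ be the pattern polynomial in which the clusters have their patterns at $\theta^*$ and every marker is assigned to its flat piece of $\chi$. It equals $\ell\circ F$ plus a strictly convex quadratic in the floor and ceiling. By (S) and Lemma 4.5(b), $\theta^*$ is a degenerate minimum of $\widetilde{\mathcal L}$ of order $2q$. Around the regular minimizer found above, $\widetilde{\mathcal L}=\mathcal L$. With Lemma 4.4, this proves (a).

**Step 6: the dynamics.** Suppose GD converges to a global minimizer $\theta^*$, regular or not. The steps tend to zero, so every pattern polynomial used infinitely often is critical at $\theta^*$. By Step 4, such a pattern agrees with that of $\theta^*$ on the clusters and assigns the anchors to flat pieces.

Let $X$ be the set of low markers that it assigns to the nonconstant piece of $\chi$. Raise the floor while fixing the ceiling and $\bar\chi\circ\psi_3$. At $\theta^*$, the derivative of the pattern polynomial in this direction is

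$$\frac1n\sum_{i\text{ low},\ i\notin X}r_i=-\frac1n\sum_{i\in X}r_i.$$

This vanishes only if $X$ is empty. The same argument applies to the high markers. So the tail of the run is a GD orbit of $\widetilde{\mathcal L}$.

For each pattern polynomial $P$, the number $\det(I-\eta\nabla^2P(0))$ vanishes for only finitely many $\eta$. Exclude these values. By Lemma 4.3, every run converging linearly to a global minimizer eventually enters a fixed null set. Each of the finitely many branches of the GD map pulls null sets back to null sets. This proves (b). ∎

### 5.4 Scope and limitations

**Regularity.** Theorem 5.2 does not cover limits on ReLU kinks. Its condition on output weights is also needed for part (a). Take two hidden layers of width one, with all weights zero, positive hidden biases, and output bias equal to the mean label. The slope of $f_\theta$ is a product of three weights. This point is a cubic saddle, and so not Morse–Bott, whenever the least-squares slope of the data is nonzero.

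**Constants.** Theorem 5.2 gives no explicit lower bound on $\mu$, and its limit need not minimize the loss over all of $\mathcal R$. The open sets in Theorems 5.4 and 5.6 may be small. The results are theoretical, and no experiments are reported.

## 6. Discussion and Conclusion

**Relation to prior work.** The linear rate in [1] rests on containment and kernel positivity. In regular regions of ReLU networks with at most two hidden layers, generic labels can replace kernel positivity, including at minima with nonzero loss and at widths independent of $n$. From three hidden layers on, smoothness, a Lipschitz NTK, containment and generic data together do not imply a linear rate.

**Open questions.**

1. Theorem 5.6 uses seven hidden layers, four of width one. Do three suffice for the statement about all global minimizers?
2. Corollary 5.5 covers an exponentially long but finite time. Can Softplus networks converge sublinearly to a finite limit on an open set of data?
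3. Does the depth threshold change when limits on kinks are allowed?

**Conclusion.** Regular local minima of ReLU networks lie in LPLRs for almost all labels when there are at most two hidden layers. With a third hidden layer this fails on open sets of data, and in deeper networks the slow rate can affect every global minimizer.

## Broader Impact Statement

This paper is mathematical and introduces no system or dataset. It indicates when a local PL assumption is justified by noise in the data and when it needs separate verification.
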